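# A Short Proof that the Exceptional Set of Deep Graph Convolutional Networks Does Not Depend on Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Magner asserts that, in every embedding dimension, the graphon pairs that deep graph convolutional networks cannot tell apart are exactly those with equal normalized degree profiles. We give a short, self-contained proof. It tracks the largest distance between a node embedding of one graph and a node embedding of the other. A bounded number of layers makes this distance small, and each later layer can at most multiply it by the norm of its weight matrix. No spectral estimate and no linearization of the whole network is needed. We also show that the printed statement is false when read literally: its coupling must be chosen, and nonlinear networks need a bound on their intermediate signals. We prove the theorem with these two corrections, for every depth tending to infinity.

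## 1. Introduction

A graph convolutional network (GCN) turns a graph into a vector in $\mathbb R^d$ by alternating neighborhood averages, linear maps and an entrywise nonlinearity (Kipf and Welling, 2016). One way to measure what this vector retains is to ask which random graph models it separates. Theorem 7 of Magner (n.d.) answers this question for deep networks on dense models: only the normalized degrees matter, whatever the value of $d$. Our aim is an elementary proof of that theorem.

### 1.1. Prior work

The framework and the case $d=n$ are due to Magner, Baranwal and Hero (2020a,b). We use three of their ideas: a deep GCN sees the stationary distribution of the random walk, samples can be coupled through their latent positions, and an identity initial embedding reads off degrees.

The only proof for general $d$ that we know of is Magner's. It imports from the earlier papers a comparison of stationary distributions, a bound on random walk powers at a logarithmic mixing time, and a theorem that removes the nonlinearity from all $K$ layers when $K\ll n^{1/2-\epsilon}$. Its converse uses an initial embedding computed from both samples, together with identity weights, which do not meet the stated norm constraints.

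The collapse of node embeddings within one graph is known as oversmoothing; see Oono and Suzuki (2020) and Wu et al. (2023). Layerwise Lipschitz estimates are also standard, as in Keriven et al. (2020).

**Graphons.** Passing between couplings and measure-preserving bijections is a familiar step in graph limit theory (Janson, 2013). We prove the simple instance that we need.

**Markov chains.** Our contraction estimate is the classical overlap argument of Doeblin and Dobrushin (see Dobrushin, 1956). We include its proof as well.

### 1.2. Main problem: Comparing the embeddings of two samples

One GCN is applied to two $n$-vertex graphs, sampled from graphons $W_0$ and $W_1$. The natural scale of its output is $1/n$. We ask for which pairs the two outputs agree up to $o(1/n)$ for every admissible network.

### 1.3. Summary of contributions

The proof rests on two short lemmas, one on random walks and one deterministic. The second reduces a network of any depth to its first $T$ layers, with $T$ fixed as $n\to\infty$. At fixed depth, the nonlinearity is handled by the continuity of $\sigma'$ at $0$. For the converse, one network that reads the degree of a single vertex works for all separated pairs. The only results we quote are Hoeffding's inequality and Birkhoff's theorem.

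The statement needs the two corrections mentioned in the abstract. Proposition 8 gives a counterexample when either is omitted. In its other hypotheses our theorem is at least as general as the original: the depth may grow arbitrarily slowly or quickly, and the indistinguishability half uses only one of the two norm constraints.

## 2. Main results

### 2.1. Notation and preliminaries

For a matrix $X$, let $\|X\|_\infty$ be its largest absolute entry and $\|X\|_1$ its largest absolute column sum. The latter is Magner's $\|X^T\|_{op,\infty}$. For all $X,B$ and row-stochastic $P$,

$$\|XB\|_\infty\le\|X\|_\infty\|B\|_1,\qquad \|PX\|_\infty\le\|X\|_\infty. \tag{1}$$

A graph $G$ on $[n]$ with adjacency matrix $A$ has random walk matrix $P_{ik}=A_{ik}/\deg(i)$. Rows of isolated vertices may be defined arbitrarily, since with high probability our graphs have none.

A GCN of dimension $d$ and depth $K$ consists of an activation $\sigma$, an initial embedding $M^{(0)}\in\mathbb R^{n\times d}$, and weights $B^{(0)},\dots,B^{(K-1)}\in\mathbb R^{d\times d}$. It computes

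$$M^{(t)}=\sigma\big(PM^{(t-1)}B^{(t-1)}\big),\qquad H(G)=\tfrac1n\mathbf 1^{\top}M^{(K)}.$$

Everything except $\sigma$ may depend on $n$. As in Magner's proof, both input graphs receive the same $M^{(0)}$.

**Classes of pairs of graphons.** A graphon is a symmetric measurable map $W:[0,1]^2\to[0,1]$. To sample $G\sim W$, draw independent uniform latent positions $x_1,\dots,x_n$, then join each pair $i\ne j$ independently with probability $W(x_i,x_j)$. We call $W$ *$\ell$-lower bounded* if $W\ge\ell>0$ everywhere.

**Definition 1 (Operational 0-exceptional set)** *Put $d_W(x)=\int_0^1W(x,y)\,dy$, $D(W)=\int_0^1d_W$ and $f_W=d_W/D(W)$. Let*

$$d_{deg}(W_0,W_1)=\inf_\phi\int_0^1|f_{W_0}(\phi(x))-f_{W_1}(x)|\,dx,$$

*where $\phi$ runs over measure-preserving bijections of $[0,1]$. The operational 0-exceptional set consists of the pairs of lower bounded graphons with $d_{deg}=0$.*

Following Magner et al. (2020b), we apply $\phi$ to one term. Its appearance in both terms of Magner's equation (3) is evidently a misprint.

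**Definition 2 (Universal exceptional set)** *A pair of lower bounded graphons belongs to the universal exceptional set of a class of GCNs if $G_0\sim W_0$ and $G_1\sim W_1$ can be coupled, for each $n$, so that every GCN in the class satisfies*

$$n\|H(G_0)-H(G_1)\|_\infty\to0\quad\text{in probability}. \tag{2}$$

This is the first correction. Magner speaks of an arbitrary coupling, whereas we ask that a coupling exist, as does Theorem 1 of Magner et al. (2020b).

**Definitions relating to GCN architectures.**

**Definition 3 (Nice activations)** *An activation is nice if $\sigma\in C^2$, $\sigma(0)=0$, $\sigma'(0)=1$ and $\sigma'\le1$.*

**Definition 4 (Norm constraints)** *Fix $C,E>0$, and write*

$$s_t=\|M^{(0)}\|_1\prod_{j<t}\|B^{(j)}\|_1,\qquad S=\max_{1\le t\le K}s_t.$$

*A GCN is norm-constrained if it obeys the product constraint $s_K\le C$ and the sum constraint $\sum_{j<K}\|B^{(j)}\|_1\le E$.*

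Both constraints run over the $K$ weight matrices that the network uses. Magner's class $\mathcal C_d$ consists of the norm-constrained GCNs of dimension $d$ with a nice activation and *moderate depth*, meaning that $K$ is at least a large constant multiple of $\log n$.

The norm constraints bound $s_K$ but allow the earlier $s_t$ to be enormous. The second correction addresses this.

**Definition 5 (Small-signal condition)** *A GCN satisfies the small-signal condition if $\sigma$ is the identity or $S=o(n)$. We write $\mathcal C_d^*$ for the members of $\mathcal C_d$ that satisfy it.*

The condition excludes no linear network, which is the case that Magner's proof works out. It also holds for every network that obeys the product constraint at each layer.

### 2.2. Main results

#### 2.2.1. Equivalence of exceptional sets

**Theorem 6 (Equivalence of exceptional sets)** *For every $d=d(n)\ge1$, the universal exceptional set of $\mathcal C_d^*$ equals the operational 0-exceptional set. More precisely, let $W_0,W_1$ be $\ell$-lower bounded, and let $\delta=d_{deg}(W_0,W_1)$.*

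*(a) If $\delta=0$, there is a coupling under which (2) holds for every GCN with a nice activation, $K\to\infty$, $s_K\le C$ and the small-signal condition.*

*(b) If $\delta>0$, then for every $d$ and every $K\to\infty$ there is a norm-constrained GCN of dimension $d$ and depth $K$, with identity activation, such that under every coupling*

$$\liminf_{n\to\infty}\ \Pr\Big[\|H(G_0)-H(G_1)\|_\infty>\frac{C\delta}{4n}\Big]\ge\frac{\ell\delta}{2}.$$

**Remark 7** *By (a) and (b), the equality of sets persists if moderate depth is relaxed to $K\to\infty$, or if the sum constraint is dropped. The second extension matters for nonlinear networks. The sum constraint forces $s_K\le s_1(E/(K-1))^{K-1}$, so at moderate depth a network with $S=o(n)$ has $s_K\to0$. Part (a) also covers networks with no such decay, for instance those with $\|M^{(0)}\|_1\le C$, identity weights and any nice activation.*

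#### 2.2.2. Necessity of the corrections

**Proposition 8 (Counterexamples to the literal statement)** *Let $d\ge1$.*

*(i) If $W$ is lower bounded and $f_W$ is not almost everywhere constant, then two independent samples from $W$ violate (2) for some GCN in $\mathcal C_d^*$.*

*(ii) Let $W_0\equiv1$ and $W_1\equiv1/2$, so that $d_{deg}(W_0,W_1)=0$. Some GCN in $\mathcal C_d$ satisfies $\|H(G_0)-H(G_1)\|_\infty\ge C/(25n)$ with high probability under every coupling. If the sum constraint is dropped, there is such a GCN with $S=10n$.*

Thus requiring (2) for all couplings would make a graphon distinguishable from itself. The equality of sets fails for $\mathcal C_d$ however the coupling is quantified. Finally, $S=o(n)$ cannot be weakened to $S=O(n)$ in Theorem 6(a).

## 3. Conclusions

Dimension drops out of the theorem for two reasons. The upper bound sees the network's matrices only through their norms, and the lower bound needs only one coordinate. Proposition 8 shows that nonlinear networks with large intermediate signals can detect more than normalized degrees. We have not determined their exceptional set.

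## 4. Proofs

We use two classical facts.

- An average of $m$ i.i.d. $[0,1]$-valued variables differs from its mean by more than $\epsilon$ with probability at most $2e^{-2m\epsilon^2}$ (Hoeffding, 1963).
- Every doubly stochastic matrix is a convex combination of permutation matrices (Birkhoff, 1946).

Throughout, we set

$$\alpha=\ell^2/2,\qquad\beta=1/(\alpha n),\qquad\epsilon_n=2\sqrt{(\log n)/n},\qquad f_b=f_{W_b}.$$

### 4.1. Proof of Theorem 6

Both directions use the following lemma.

**Lemma 9 (Random walk powers)** *Let $G\sim W$, where $W$ is $\ell$-lower bounded. With high probability, $\|P\|_\infty\le\beta$ and, for all $i,k\in[n]$ and all $T\ge1$,*

$$\big|n(P^T)_{ik}-f_W(x_k)\big|\le\alpha^{-1}(1-\alpha)^{T-1}+O(\epsilon_n).$$

*The implied constant depends only on $\ell$.*

**Proof.** Each of the following is an average of at least $n-2$ i.i.d. $[0,1]$-valued variables:

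- $\frac1n\sum_kd_W(x_k)$, with mean $D(W)$;
- given $x_k$, the ratio $\deg(k)/(n-1)$, with mean $d_W(x_k)$;
- given $x_i,x_j$, the number of common neighbors of $i\neq j$ divided by $n-2$, with mean at least $\ell^2$.

By Hoeffding's inequality and a union bound, all are within $\epsilon_n$ of their means with probability $1-O(n^{-2})$. On this event, for large $n$, any two vertices have at least $\alpha n$ common neighbors. In particular $\|P\|_\infty\le\beta$. Moreover, the probability vector $\pi_k=\deg(k)/\sum_j\deg(j)$ satisfies $\pi P=\pi$ and $n\pi_k=f_W(x_k)+O(\epsilon_n)$.

Any two rows of $P$ both put mass at least $1/n$ on each common neighbor, so they share mass at least $\alpha$. This shared mass cancels in $(Pv)_i-(Pv)_j$. Hence, for every vector $v$,

$$\max Pv-\min Pv\le(1-\alpha)(\max v-\min v).$$

The entries of column $k$ of $P^T$ therefore lie in an interval of length $\beta(1-\alpha)^{T-1}$. That interval also contains their $\pi$-weighted average, which is $\pi_k$. ∎

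**0-exceptional implies universal exceptional.** For matrices of the same shape, define

$$\Delta(X,Y)=\max_{i,j,k}|X_{ik}-Y_{jk}|.$$

This compares *every* row of $X$ with *every* row of $Y$. It therefore cannot increase when rows are replaced by averages of rows, even if the two matrices are averaged differently. Together with (1), this gives, for any row-stochastic $P_0,P_1$,

$$\Delta(P_0XB,\,P_1YB)\le\Delta(X,Y)\,\|B\|_1. \tag{3}$$

**Lemma 10 (Reduction to the first $T$ layers)** *Let $G_0,G_1$ have random walk matrices $P_0,P_1$ with entries at most $\beta$. Consider a GCN with a nice activation, and suppose that $\eta:=\max_{|z|\le\beta S}|1-\sigma'(z)|\le1$. Then, for $1\le T\le K$,*

$$\|H(G_0)-H(G_1)\|_\infty\le s_K\big(\Delta(P_0^T,P_1^T)+2T\eta\beta\big).$$

**Proof.** On $I=[-\beta S,\beta S]$ we have $0\le1-\eta\le\sigma'\le1$. So on $I$ the function $\sigma$ is 1-Lipschitz, $|\sigma(z)|\le|z|$, and $|\sigma(z)-z|\le\eta|z|$.

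For either graph, put $Z^{(t)}=PM^{(t-1)}B^{(t-1)}$. By (1), $\|Z^{(1)}\|_\infty\le\beta s_1$, and inductively $\|M^{(t)}\|_\infty\le\|Z^{(t)}\|_\infty\le\beta s_t$ for $1\le t\le K$. Thus $\sigma$ is only ever evaluated on $I$.

The difference $R^{(t)}=M^{(t)}-P^tM^{(0)}B^{(0)}\cdots B^{(t-1)}$ satisfies $R^{(0)}=0$ and

$$R^{(t)}=PR^{(t-1)}B^{(t-1)}+\big(\sigma(Z^{(t)})-Z^{(t)}\big).$$

By induction, $\|R^{(t)}\|_\infty\le t\eta\beta s_t$. Writing $M_b^{(t)}$ for the embeddings of $G_b$, we obtain

$$\Delta\big(M_0^{(T)},M_1^{(T)}\big)\le s_T\big(\Delta(P_0^T,P_1^T)+2T\eta\beta\big).$$

By (3) and the Lipschitz property, the remaining layers multiply this bound by at most $\prod_{j=T}^{K-1}\|B^{(j)}\|_1$, which turns $s_T$ into $s_K$. The final averaging of rows does not increase it. ∎

Now let $\delta=0$. Choose a measure-preserving bijection $\phi_n$ with $\int|f_0\circ\phi_n-f_1|\le n^{-2}$. Sample $G_1$ with latent positions $x_k$ and $G_0$ with latent positions $\phi_n(x_k)$. By Markov's inequality,

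$$\sum_k|f_0(\phi_n(x_k))-f_1(x_k)|\le n^{-1/2}$$

with probability at least $1-n^{-1/2}$. Lemma 9 then shows that, with high probability, for all $T\ge1$,

$$n\Delta(P_0^T,P_1^T)\le2\alpha^{-1}(1-\alpha)^{T-1}+O(\epsilon_n).$$

The small-signal condition gives $\eta\to0$: either $\sigma'\equiv1$, or $\beta S\to0$ and $\sigma'$ is continuous with $\sigma'(0)=1$. So Lemma 10 applies for large $n$. With high probability, for all $1\le T\le K$,

$$n\|H(G_0)-H(G_1)\|_\infty\le\frac{2C}{\alpha}\big((1-\alpha)^{T-1}+T\eta\big)+O(\epsilon_n). \tag{4}$$

Letting $n\to\infty$ with $T$ fixed, and then $T\to\infty$, proves (a).

**Remark 11** *The earlier papers' rate $O(n^{-3/2+\mathrm{const}})$ also follows from (4) when $\sigma$ is the identity or $S=O(1)$. In these cases $\eta=O(1/n)$. If $K\ge1+\alpha^{-1}\log n$, the choice $T=1+\lceil\alpha^{-1}\log n\rceil$ gives $\|H(G_0)-H(G_1)\|_\infty=O(n^{-3/2}\sqrt{\log n})$ with high probability.*

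**Universal exceptional implies 0-exceptional.** Let $\sigma$ be the identity and let every weight matrix be $(E/K)I_d$. Let $M^{(0)}$ have the single nonzero entry $M^{(0)}_{11}=C(K/E)^K$. Both norm constraints hold with equality. By Lemma 9, for $G\sim W$, with high probability

$$nH(G)_1=C\sum_i(P^K)_{i1}=Cf_W(x_1)+o(1). \tag{5}$$

Take any coupling of $G_0$ and $G_1$. Extend it to the latent positions by drawing those of each graph from their conditional law given that graph. Let $X$ and $Y$ be the positions of vertex $1$ in the two graphs. Each is uniform on $[0,1]$, and we claim that this alone implies

$$\mathbb E|f_0(X)-f_1(Y)|\ge\inf_\phi\int_0^1|f_0\circ\phi-f_1|. \tag{6}$$

Both sides are continuous in $(f_0,f_1)\in L^1\times L^1$. We may thus assume that $f_0,f_1$ are constant on each of $m$ equal intervals $J_1,\dots,J_m$. The matrix with entries $m\Pr[X\in J_i,\,Y\in J_j]$ is doubly stochastic. By Birkhoff's theorem, the left side of (6) is a convex combination of integrals $\int|f_0\circ\phi-f_1|$ in which $\phi$ permutes the intervals. This proves (6).

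The variable $V=|f_0(X)-f_1(Y)|$ therefore has mean at least $\delta$. It is at most $1/\ell$, so

$$\delta\le\delta/2+\ell^{-1}\Pr[V>\delta/2].$$

Hence $\Pr[V>\delta/2]\ge\ell\delta/2$, and (5) yields (b).

Every member of $\mathcal C_d^*$ is covered by (a), and at moderate depth the network in (b) belongs to $\mathcal C_d^*$. The two exceptional sets are therefore equal. ∎

### 4.2. Proof of Proposition 8

For (i), use the network in (5) at moderate depth. For independent samples, $X$ and $Y$ are independent. The law of $f_W(X)-f_W(Y)$ then does not depend on $n$ and is not concentrated at $0$, so (2) fails.

For (ii), it suffices to treat $d=1$, since we can pad $M^{(0)}$ with zero columns and use multiples of $I_d$ as weights. Let $\sigma(z)=z$ for $z\ge0$ and $\sigma(z)=\tanh z$ for $z<0$. This activation is nice and 1-Lipschitz. Fix a moderate depth $K$. For a parameter $a\ge5n$, set

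$$B^{(j)}=w:=\Big(\frac{C}{2a}\Big)^{1/(K-1)},\qquad M^{(0)}=\frac aw(e_1-e_2).$$

Then $s_t=2aw^{t-1}$ and $s_K=C$. We use two values of $a$, with $n$ large.

- The value $a=\frac C2(K/E)^{K-1}$ exceeds $5n$ and gives $w=E/K$. The network then belongs to $\mathcal C_d$.
- The value $a=5n$ gives $w\le1$ and $S=10n$.

Let $G$ be sampled from the constant graphon $p>0$, and put $v_i=A_{i1}(1-A_{i2})/\deg(i)\ge0$. The first layer has entries $\sigma\big(a(A_{i1}-A_{i2})/\deg(i)\big)$, so $\|M^{(1)}-av\|_\infty\le1$. Each later layer is the map $u\mapsto\sigma(wPu)$. This map is $w$-Lipschitz in $\|\cdot\|_\infty$ and equals $wPu$ on nonnegative vectors. Hence

$$\Big\|M^{(K)}-\frac C2P^{K-1}v\Big\|_\infty\le w^{K-1}\le\frac{C}{10n}.$$

With high probability, all degrees are $(p+o(1))n$, and $(p(1-p)+o(1))n$ vertices are adjacent to $1$ but not to $2$. Thus $\sum_iv_i=1-p+o(1)$. By Lemma 9, the entries of $P^{K-1}$ are uniformly $(1+o(1))/n$. It follows that, with high probability,

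$$\Big|nH(G)-\frac{C(1-p)}2\Big|\le\frac C{10}+o(1).$$

Apply this with $p=1$ and $p=1/2$. Under every coupling, with high probability,

$$n|H(G_0)-H(G_1)|\ge\frac C4-\frac C5-o(1)\ge\frac C{25}.\qquad∎$$

## References

Garrett Birkhoff. Tres observaciones sobre el álgebra lineal. *Universidad Nacional de Tucumán, Revista, Serie A*, 5:147–151, 1946.

Roland L. Dobrushin. Central limit theorem for nonstationary Markov chains. I. *Theory of Probability and Its Applications*, 1(1):65–80, 1956.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Svante Janson. *Graphons, cut norm and distance, couplings and rearrangements*. New York Journal of Mathematics Monographs 4, 2013.

Nicolas Keriven, Alberto Bietti, and Samuel Vaiter. Convergence and stability of graph convolutional networks on large random graphs. arXiv:2006.01868, 2020.

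Thomas N. Kipf and Max Welling. Semi-supervised classification with graph convolutional networks. arXiv:1609.02907, 2016.

Abram Magner. The role of dimension in graph convolutional networks. Manuscript, n.d.

Abram Magner, Mayank Baranwal, and Alfred O. Hero III. The power of graph convolutional networks to distinguish random graph models. In *IEEE International Symposium on Information Theory*, pages 2664–2669, 2020a. arXiv:2002.05678.

Abram Magner, Mayank Baranwal, and Alfred O. Hero III. Fundamental limits of deep graph convolutional networks. arXiv:1910.12954, 2020b.

Kenta Oono and Taiji Suzuki. Graph neural networks exponentially lose expressive power for node classification. In *International Conference on Learning Representations*, 2020. arXiv:1905.10947.

Xinyi Wu, Amir Ajorlou, Zihui Wu, and Ali Jadbabaie. Demystifying oversmoothing in attention-based graph neural networks. arXiv:2305.16102, 2023.
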